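# The Minimax Cost of Aggregated States in Infinite-Horizon Concurrent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $N$ agents acts for $T$ periods, without resets, in an MDP whose optimal action values vary by at most $\epsilon$ on each of $\Gamma$ known cells. We ask whether a cell is as cheap to learn as an entry of a table, in which case regret would grow as $\sqrt\Gamma$. We show that the growth is linear. For bias span $\tau$ and large $T$, the minimax regret is
$$\epsilon NT+\Theta\big(\Gamma\sqrt{\tau NT}\big),$$
up to a factor $\sqrt{\log(2\tau\Gamma N)}$ in the second term. This factor does not depend on $T$. The lower bound holds from polynomial $T$ onward for every fixed small $\epsilon>0$, and also for a class of aggregations that cause no long-run loss. For exact aggregations we prove the lower bound $\Omega\big(\sqrt{\tau\Gamma NT\min\{\Gamma,\log(T/(\tau\Gamma))\}}\big)$, which reaches the same rate once $T$ is exponential in $\Gamma$. The upper bound is independent of the numbers of states and actions. It is attained by a deterministic algorithm that needs neither a discount factor nor knowledge of $\epsilon$, but takes time exponential in $\Gamma$.

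## 1 Introduction

State aggregation replaces a large table of action values by a small one. The state-action pairs are partitioned into $\Gamma$ cells, and the learner keeps one value per cell. In episodic problems, a cell costs about as much as a table entry: optimistic Q-learning has regret proportional to $\sqrt\Gamma$, apart from powers of the horizon and a loss of $O(\epsilon)$ per period (Dong et al., 2019).

Chen et al. (2025) bring aggregation to concurrent learning, where $N$ agents share their experience, and extend it to an infinite horizon. The bounds they state for randomized least-squares value iteration (RLSVI) are proportional to $\Gamma$. Tabular average-reward regret is proportional to $\sqrt{SA}$, so one would expect the extra $\sqrt\Gamma$ to come from the algorithm or its analysis. We ask whether any algorithm can remove it.

**Our Contributions.** We determine the dependence of the infinite-horizon minimax regret on $\Gamma$, together with its dependence on $\epsilon$, $\tau$, $N$ and $T$.

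Our lower bound shows that every algorithm pays $\Omega(\Gamma\sqrt{\tau NT})$ beyond the approximation loss $\epsilon NT$. Pairs in one cell share a value but need not share dynamics. The environment can therefore reuse the same cells to pose order $\Gamma$ successive bandit problems, each with order $\Gamma$ arms. For large enough $T$, it can do so even when the aggregation is exact.

Our upper bound matches this rate, with coefficient exactly one on $\epsilon NT$. Its $\sqrt T$ term has no factor $\log T$. This matters because the lower bound for exact aggregations reaches $\Gamma\sqrt{\tau NT}$ only when $\log T$ is of order $\Gamma$, where such a factor would change the power of $\Gamma$.

**Related Work.** For one agent in a tabular average-reward MDP, the leading regret term is $\widetilde\Theta(\sqrt{\tau SAT})$ (Jaksch et al., 2010; Zhang & Ji, 2019; Boone & Zhang, 2024; Zamir et al., 2026). Wei et al. (2020) obtain $T^{2/3}$ with discounted Q-learning.

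Van Roy (2006) studies the long-run loss caused by aggregation. Dong et al. (2022) learn with aggregated histories in environments more general than ours. They prove a $T^{4/5}$ bound and remark that known $T$ allows $T^{2/3}$. He et al. (2024) obtain $\sqrt T$ regret for general function classes, including those where $Q_*$ and $V_*$ are both linear. Writing an exact aggregation in that form uses a feature for each set of cells available at a state, and there can be exponentially many such sets.

We build on several earlier ideas. Kleinberg et al. (2010) prove bounds linear in the number of arms for adversarial sleeping bandits, by retiring the best arm in phases and by treating orderings as experts. Their rewards may change freely, whereas our phases must all be consistent with one value per cell. The two-state noise gadget is from Jaksch et al. (2010), and the bandit information argument is from Auer et al. (2002). Chen, Li and Yannakakis (2024) use balanced points to find fixed points of sup-norm contractions from exact queries. Our balanced vector is a tropical median in the sense of Comăneci and Joswig (2024). We also use online gradient descent (Zinkevich, 2003).

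Section 2 defines the model. Section 3 gives the algorithm and its regret bound, and Section 4 gives the lower bound. The appendices contain a comparison table, pseudocode and all proofs.

## 2 Infinite-Horizon Concurrent Learning

Let $M=(\mathcal S,\mathcal A,P,r)$ be a finite weakly communicating MDP, with unknown kernel $P$ and unknown rewards $r(s,a)\in[0,1]$. In period $t\in[T]$, each agent $p\in[N]$ takes an action $a_t^p$ in its state $s_t^p$ and receives $r_t^p=r(s_t^p,a_t^p)$. The next states are drawn independently from $P$. Actions may depend on the whole shared history. Initial states are arbitrary, and agents are never reset. We write $n=NT$ and $\operatorname{sp}(f)=\max f-\min f$.

**Assumption 1.** For a known $\tau\ge1$, the optimality equation
$$\lambda_*+Q_*(s,a)=r(s,a)+PV_*(s,a),\qquad V_*(s)=\max_aQ_*(s,a),$$
has a solution with $\operatorname{sp}(V_*)\le\tau$.

Chen et al. (2025) bound the reward averaging time of an optimal policy and identify it with this span. We work with the span directly.

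**Regret.** The number $\lambda_*$ is the optimal average reward, and
$$\mathrm{Regret}(M,T,N)=\mathbb E\sum_{t=1}^T\sum_{p=1}^N(\lambda_*-r_t^p).$$

### 2.1 Aggregated-state Representations

The learner knows a map $\phi:\mathcal S\times\mathcal A\to[\Gamma]$. For $\eta\in(0,1)$, let $Q_*^\eta$ be the optimal $\eta$-discounted action value. Put $Q_*^1=Q_*$.

**Definition 2.** The map $\phi$ is an *$\epsilon$-error aggregation at discount $\eta\in(0,1]$* if $|Q_*^\eta(s,a)-Q_*^\eta(s',a')|\le\epsilon$ whenever $\phi(s,a)=\phi(s',a')$. It is *exact* if this holds with $\epsilon=0$ and $\eta=1$.

For $\eta<1$ this is the definition of Chen et al. (2025). For $w\in\mathbb R^\Gamma$, write $V_w(s)=\max_aw(\phi(s,a))$. Let $B=\lceil2\tau\rceil+2$.

**Definition 3.** A vector $w\in[0,B]^\Gamma$ is a *certificate of level $\lambda$* if
$$\lambda+w(\phi(s,a))\le r(s,a)+PV_w(s,a)\quad\text{for all }(s,a).$$
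Let $\lambda_\phi$ be the largest level that has a certificate. We call $\phi$ *lossless* if $\lambda_\phi=\lambda_*$.

A policy greedy for a certificate of level $\lambda$ has average reward at least $\lambda$, by telescoping. Since $w=0$ has level zero, $0\le\lambda_\phi\le\lambda_*$. Lemma 8 shows that $\lambda_\phi\ge\lambda_*-\epsilon-(1-\eta)\tau$. In particular, exact aggregations are lossless.

## 3 Algorithm and Regret Bound

The algorithm searches for a certificate. Let $\kappa=1/(32\Gamma N)$, and divide $[0,B]^\Gamma$ into closed cubes of side $\kappa$. A *piece* is a nonempty intersection of a cube with the closed cone of one ordering of the coordinates. Let $\Sigma$ be the collection of pieces, indexed by cube and ordering. Then
$$16\le|\Sigma|\le(32B\Gamma^2N)^\Gamma.$$
Let $\sigma(s)$ be the highest cell available at $s$ in the ordering of $\sigma$. On the convex set $\sigma$, the value $V_w(s)=w(\sigma(s))$ is linear in $w$.

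Each piece has a weight $q_\sigma>0$, with $\sum_\sigma q_\sigma=1$, and a representative $w_\sigma\in\sigma$.

**Definition 4.** A *balanced pair* $(v,y)$ consists of a vector $v\in\mathbb R^\Gamma$ with $\min v=0$ and probability vectors $y_\sigma$ on $[\Gamma]$ such that

1. each $y_\sigma$ is supported on the maximizers of $w_\sigma-v$;
2. $\sum_\sigma q_\sigma y_\sigma(\gamma)=1/\Gamma$ for every cell $\gamma$.

The first condition implies that, for every state $s'$,
$$y_\sigma(\gamma)>0\quad\Longrightarrow\quad v(\gamma)-V_v(s')\le w_\sigma(\gamma)-V_{w_\sigma}(s').\tag{1}$$
So if $v$ is too optimistic at any cell, representatives of total weight at least $1/\Gamma$ are too optimistic there as well.

Algorithm 1 tries to earn a target reward $\lambda$ per period. All agents act greedily for $v$. Each transition changes the weights of the pieces assigned to the visited cell, and moves their representatives by a gradient step. These steps supply the precision below scale $\kappa$, so $\Sigma$ need not grow with $T$. Weight changes take effect only at the ends of epochs, which keeps $v$ stable. Algorithm 2 searches over the target. Both are given in Appendix B.

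### 3.1 Worst-case Regret Bound

Let $\iota=\log(2\tau\Gamma N)$.

**Theorem 5.** There is an absolute constant $c_1$ such that, for every $M$ and $\phi$, Algorithm 2 satisfies
$$\mathbb E\sum_{t,p}(\lambda_\phi-r_t^p)\le\mathcal E:=c_1\Big(\Gamma\sqrt{\tau NT\iota}+\tau\Gamma^2N\iota\log^2(2NT)\Big).$$
If Assumption 1 holds and $\phi$ is an $\epsilon$-error aggregation at discount $\eta$, then
$$\mathrm{Regret}(M,T,N)\le\big(\epsilon+(1-\eta)\tau\big)NT+\mathcal E.$$
If $\phi$ is lossless, the regret is at most $\mathcal E$.

**Comparison with the bounds of Chen et al. (2025).** They state $\widetilde O(\epsilon TN+\tau^{3/2}\Gamma T\sqrt N)$ for RLSVI that stores one pseudo-episode. For the full history they state $\widetilde O(\epsilon\sqrt TN+\tau^{3/2}\Gamma\sqrt{TN})$, without a separate proof. Their analysis measures regret through discounted pseudo-episodes and treats $1/(1-\eta)$ as a constant. We use neither statement. Our $\sqrt T$ term is smaller than their full-history term by a factor $\tau$. The next section shows that, at $\eta=1$, the term in $\epsilon$ must be linear in $T$.

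## 4 Lower Bound and Minimax Regret

Fix $\Gamma$, $\tau$ and $N$. Define
$$\mathcal R_\epsilon(T)=\sup_{\mathcal S,\mathcal A,\phi}\ \inf_{\text{algorithm}}\ \sup_M\ \mathrm{Regret}(M,T,N).$$
The last supremum is over MDPs, with initial states, that satisfy Assumption 1 and for which $\phi$ has error at most $\epsilon$ at $\eta=1$. Algorithms may randomize. Define $\mathcal R_{\rm ll}(T)$ in the same way for lossless aggregations.

**Theorem 6.** Let $\Gamma\ge16$, $\tau\ge1$ and $\epsilon\in[0,1/8]$. Let $L$ be an integer with $1\le L\le\min\{\Gamma/4,T\}$. Then
$$\mathcal R_\epsilon(T)\ge\epsilon NT+2^{-10}\sqrt{\tau\Gamma LNT}$$
under either of the following conditions:

- **(a)** $\epsilon^2NT\ge\tau\Gamma L^3$;
- **(b)** $T\ge\tau\Gamma\,8^L$.

Moreover, **(c)** if $NT\ge\tau\Gamma L^3$, then $\mathcal R_{\rm ll}(T)\ge2^{-10}\sqrt{\tau\Gamma LNT}$.

The hard instances have $L$ phases. Each phase has a hidden best arm, which is retired when the phase ends. In (a), the aggregation error absorbs the changes in an arm's value across phases. In (b), each arm has one value, and the values of the successive best arms halve. Choosing an arm commits an agent to it for a random time, and its value is paid out gradually over that time. Early phases have long commitments, which makes the later best arms look ordinary.

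Taking $L=\lfloor\Gamma/4\rfloor$ and applying Theorem 5 answers our question.

**Corollary 7.** There are absolute constants $c_0,c_1>0$ such that, for all $\Gamma\ge16$, $\tau\ge1$, $N\ge1$ and $\epsilon\in[0,1/8]$,
$$c_0\Gamma\le\liminf_{T\to\infty}\frac{\mathcal R_\epsilon(T)-\epsilon NT}{\sqrt{\tau NT}}\le\limsup_{T\to\infty}\frac{\mathcal R_\epsilon(T)-\epsilon NT}{\sqrt{\tau NT}}\le c_1\Gamma\sqrt\iota.$$
The same bounds hold for $\mathcal R_{\rm ll}(T)/\sqrt{\tau NT}$.

For $\epsilon>0$, these bounds hold up to constants once $T\ge\widetilde\Omega\big(\tau\Gamma^2N+\tau\Gamma^4/(\epsilon^2N)\big)$. No guarantee of the form $\epsilon n+\widetilde O(\Gamma^{1-c}\sqrt{\tau n})$ with $c>0$ is therefore possible, even with a polynomial burn-in. For lossless aggregations the threshold has no factor $\epsilon^{-2}$, and $\Gamma\sqrt{\tau n}$ is the leading term of the regret.

Shorter horizons are hard in a different way. For $N=1$ and $\tau\Gamma\le\epsilon^2T\le\tau\Gamma^4/64$, part (a) gives excess regret $\Omega((\epsilon\tau\Gamma)^{1/3}T^{2/3})$.

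**Limitations.** At $\epsilon=0$, our lower bound exceeds $\sqrt{\tau\Gamma n}$ by a factor of at most $O(\sqrt{\log T})$. Whether exact aggregations allow regret $\sqrt{\tau\Gamma n}\,\mathrm{polylog}(n)$ remains open. The lower bounds are proved for $\eta=1$, and the sharp coefficient on $\epsilon$ uses large action sets. We do not know whether the factor $\sqrt\iota$ or the exponential computation can be removed.

## A Comparison Table

Lower-order terms are omitted. The definitions of $\epsilon$ and $\tau$ vary between papers.

| Work | Agents | Setup | Regret |
|---|---|---|---|
| Boone & Zhang (2024) | 1 | Tabular, average reward | $\widetilde O(\sqrt{\tau SAT})$ |
| Dong et al. (2019) | 1 | Aggregated, $K$ episodes of length $H$ | $\widetilde O(\epsilon HK+\sqrt{H^5\Gamma K})$ |
| Dong et al. (2022) | 1 | Aggregated histories | $O(\epsilon T)+\widetilde O((\sqrt\Gamma+\tau)T^{4/5})$ |
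| Chen et al. (2025), as stated | $N$ | Aggregated, full history | $\widetilde O(\epsilon\sqrt TN+\tau^{3/2}\Gamma\sqrt{NT})$ |
| Theorem 5, $\eta=1$ | $N$ | Aggregated, average reward | $\epsilon NT+O(\Gamma\sqrt{\tau NT\iota})$ |
| Theorem 6, large $T$ | $N$ | Aggregated, average reward | $\epsilon NT+\Omega(\Gamma\sqrt{\tau NT})$ |

## B Algorithms

**Algorithm 1: $\mathrm{Run}(\lambda,g)$**, for $\lambda\in[-1,1]$ and $0<g\le1/(4N)$.

Set $\theta=g/B$ and $\beta=g/(\Gamma N)$. For each piece, set $f_\sigma=m_\sigma=1$ and choose any $w_\sigma\in\sigma$. The quantities
$$q_\sigma=\frac{f_\sigma}{\sum_{\sigma'}f_{\sigma'}},\qquad\mu(\gamma)=\Gamma\sum_\sigma q_\sigma m_\sigma y_\sigma(\gamma)$$
are always evaluated at the current values. In each period:

1. Compute a balanced pair $(v,y)$. After the first period, choose one that minimizes $\operatorname{sp}(v-v_{\rm old})$, where $v_{\rm old}$ was used in the previous period.
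2. If $\min_\gamma\mu(\gamma)\le1/2$, *close the epoch*: set $f_\sigma\leftarrow f_\sigma\sqrt{m_\sigma}$ and $m_\sigma\leftarrow1$ for all $\sigma$, and compute a new balanced pair.
3. Each agent takes an action maximizing $v(\phi(s,\cdot))$ at its state $s$. Set $G_\sigma=0\in\mathbb R^\Gamma$.
4. Process the $N$ transitions $(s,a,r,s')$ in agent order. With $\gamma=\phi(s,a)$, compute
$$x=\theta\big(\lambda-r+v(\gamma)-V_v(s')\big),\qquad z_\sigma=\frac{e^{\theta v(\gamma)}y_\sigma(\gamma)}{16\mu(\gamma)}.$$
Then, for all $\sigma$ simultaneously, set
$$m_\sigma\leftarrow m_\sigma(1-z_\sigma+z_\sigma e^{-x}),\qquad G_\sigma\leftarrow G_\sigma+z_\sigma(\mathbf e_\gamma-\mathbf e_{\sigma(s')}).$$
5. Replace each $w_\sigma$ by the Euclidean projection of $w_\sigma-\beta G_\sigma$ onto $\sigma$.

The *deficit* $D_t$ of a run is the sum of $\lambda-r$ over all transitions in its first $t$ periods.

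**Algorithm 2: Search over targets.**

Let $C=50B\Gamma\log|\Sigma|$, and let $J$ be the least nonnegative integer with $C4^J\ge n$. For $0\le j\le J$, define
$$b_j=2^{-j},\qquad g_j=\min\Big\{\frac{b_j}2,\frac1{4N}\Big\},\qquad C_j=C(1+J-j),$$
$$\ell_j=\Big\lceil\frac{C_j}{g_jb_jN}\Big\rceil,\qquad R_j=b_jN\ell_j.$$
Start with $u=1$ and level $j=0$. Repeat the following until $T$ periods have elapsed:

1. Start a fresh $\mathrm{Run}(u-b_j,g_j)$ from the agents' current states.
2. If its deficit exceeds $5R_j$ at the end of one of its first $\ell_j$ periods, stop it. This is a *failure*. Set $u\leftarrow u-b_j/2$ and $j\leftarrow j-1$.
3. Otherwise, stop it after $\ell_j$ periods. This is a *success*. Set $j\leftarrow j+1$.

## C Proofs for the Upper Bound

### C.1 Proof of the Main Result: Theorem 5

The definitions give
$$N\le C_j/g_j\le R_j\le2C_j/g_j,\qquad R_{j+1}\le4R_j,\qquad N\ell_j\ge2C4^j.\tag{2}$$
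A run with a nonpositive target cannot fail. Hence level $0$ never fails, $u$ stays positive, and every target lies in $[-1,1]$. Level $J$ never succeeds, because $N\ell_J>n$. The algorithm is therefore well defined. Let $u_\infty$ be the final value of $u$.

*Regret against $u_\infty$.* For a run at level $j$, put $a=(u-u_\infty)/b_j\ge0$, with $u$ taken at the start of the run. If the run lasts $t$ periods, it contributes
$$\sum(u_\infty-r)=D_t+(1-a)b_jNt.$$
Its deficit is at most $5R_j+N\le6R_j$. So every run contributes at most $7R_j$, and a success contributes at most $(6-a)R_j$.

Charge each failure at level $j+1$ to the latest earlier success at level $j$. The level starts at zero and moves by one, so this success exists and is charged at most once. By (2), a success and the failure charged to it contribute at most $(34-a)R_j$.

Between two successes at level $j$ there is a failure at level $j+1$, which lowers $u$ by $b_j/4$. Hence at most $136$ successes at level $j$ have $a<34$. Including a possible unfinished run, we obtain on every sample path
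$$\sum_{t,p}(u_\infty-r_t^p)\le O\Big(\sum_jR_j\Big).$$
Since $2^J\le1+2\sqrt{n/C}$,
$$\sum_jR_j\le2C\sum_{j=0}^J(1+J-j)(2^{j+1}+4N)=O\big(\sqrt{Cn}+CN\log^2(2n)\big).\tag{3}$$

*Comparison of $u_\infty$ with $\lambda_\phi$.* Call a run *valid* if $u-b_j/2\le\lambda_\phi$ at its start. Its target $\lambda$ then satisfies $\lambda+g_j\le\lambda_\phi$. Apply Lemma 11 with $\delta=16^{j-J}$, noting that $50B\Gamma\log(|\Sigma|/\delta)\le C_j$. Conditionally on the past, with probability at least $1-\delta$ the deficit stays at most
$$7g_jN\ell_j+C_j/g_j\le4.5R_j.$$
A valid run thus fails with conditional probability at most $16^{j-J}$.

By (2), there are at most $4^{J-j}/2$ successes at level $j$. Each run at level $j\ge1$ follows a success at level $j-1$ or a failure at level $j+1$. There are therefore at most $3\cdot4^{J-j}$ such runs. Initially $u\ge\lambda_\phi$, and every decrement that ends below $\lambda_\phi$ comes from a valid run. Hence
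$$\mathbb E(\lambda_\phi-u_\infty)^+\le\sum_{j=1}^J3\cdot4^{J-j}\,16^{j-J}\,2^{-j-1}\le3\cdot2^{-J}\le3\sqrt{C/n}.$$
Combining this with (3) and $C=O(\tau\Gamma^2\iota)$ proves the first claim. The others follow from Lemma 8 and Definition 3. ∎

### C.2 Lemmas for Certificates and Balanced Pairs

**Lemma 8.** Under Assumption 1, an $\epsilon$-error aggregation at discount $\eta$ satisfies $\lambda_\phi\ge\lambda_*-\epsilon-(1-\eta)\tau$.

*Proof.* Write $V_*^\eta=\max_aQ_*^\eta$. We first show that
$$\operatorname{sp}(Q_*^\eta)\le2\tau+1,\qquad\lambda_*-(1-\eta)\tau+Q_*^\eta\le r+PV_*^\eta.\tag{4}$$
For $\eta=1$, this follows from Assumption 1. For $\eta<1$, normalize $0\le V_*\le\tau$ and put $c=\lambda_*/(1-\eta)$. The discounted Bellman operator satisfies
$$\mathcal T_\eta(c+V_*)\le c+V_*,\qquad\mathcal T_\eta(c+V_*-\tau)\ge c+V_*-\tau.$$
Monotone iteration gives $|V_*^\eta-c|\le\tau$. Now (4) follows from $Q_*^\eta=r+PV_*^\eta-(1-\eta)PV_*^\eta$.

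Let $w(\gamma)$ be the minimum of $Q_*^\eta$ on cell $\gamma$, or its overall minimum if the cell is empty. Then $w\circ\phi\le Q_*^\eta$ and $V_*^\eta\le V_w+\epsilon$. By (4), $w-\min w$ is a certificate of the claimed level. ∎

**Lemma 9 (Existence and stability).** Balanced pairs exist, and each has $v\in[0,B]^\Gamma$. Suppose $(v,y)$ is balanced, the weights stay fixed, and the representatives move to $w'_\sigma$ with $\operatorname{sp}(w'_\sigma-w_\sigma)\le\zeta$. Then a new balanced vector $v'$ minimizing $\operatorname{sp}(v'-v)$ exists, and every such vector satisfies $\|v'-v\|_\infty\le\Gamma\zeta$.

*Proof.* Consider
$$\Phi(v)=\sum_\sigma q_\sigma\max_\gamma\big(w_\sigma(\gamma)-v(\gamma)\big)+\frac1\Gamma\sum_\gamma v(\gamma).$$
This function is convex, piecewise linear and invariant under adding constants. It is bounded below, because a maximum is at least an average. So it has a minimizer with $\min v=0$. The condition $0\in\partial\Phi(v)$ says exactly that some $y$ satisfies Definition 4.

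For each $\gamma$, some $y_\sigma(\gamma)$ is positive. Thus $v(\gamma)-v(\gamma')\le w_\sigma(\gamma)-w_\sigma(\gamma')\le B$ for all $\gamma'$. In particular, the balanced vectors form a compact set, so $v'$ exists.

Put $d=v'-v$ and suppose $\operatorname{sp}(d)>\Gamma\zeta$. Then some nonempty proper set $X\subset[\Gamma]$ has $\min_Xd-\max_{X^c}d>\zeta$. Let $E$ be the set of pieces for which $w'_\sigma-v'$ has a maximizer in $X$. For $\sigma\in E$, every maximizer of $w_\sigma-v$ lies in $X$. Balance of $(v,y)$ then gives $q(E)\le|X|/\Gamma$.

For small $h>0$, the new objective therefore satisfies
$$\Phi'(v'-h\mathbf 1_X)=\Phi'(v')+h\big(q(E)-|X|/\Gamma\big)\le\Phi'(v').$$
After a constant shift, $v'-h\mathbf 1_X$ is a balanced vector strictly closer to $v$ in span, a contradiction. Finally, $\min v=\min v'=0$ implies $\min d\le0\le\max d$, so $\|d\|_\infty\le\operatorname{sp}(d)$. ∎

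### C.3 Lemmas for a Single Run

We first record that, throughout step 4 of Algorithm 1,
$$|x|\le2g\le\tfrac12,\qquad\mu(\gamma)\ge\tfrac13,\qquad0\le z_\sigma\le\tfrac14.\tag{5}$$
The first bound follows from $|x|\le\theta(B+2)$. At the start of step 4, every $\mu(\gamma)$ exceeds $1/2$. While $\mu\ge1/3$, we have $z_\sigma\le3e^{1/4}/16<1/4$, so each update multiplies each $m_\sigma$ by at least $1-g/2$. Any $N$ such factors have product at least $7/8$. Induction over the agents proves (5).

**Lemma 10 (A correct piece keeps its weight).** Suppose $\lambda+g\le\lambda_\phi$. Let $w^*$ be a certificate of level $\lambda_\phi$, and let $\sigma$ be a piece containing it. Let $W_t$ be the product of the factors $1-z_\sigma+z_\sigma e^{-x}$ over the first $t$ periods. For $\delta\in(0,1]$, with probability at least $1-\delta$, we have $\log W_t\ge-\log(1/\delta)-1$ for all $t$.

*Proof.* For one transition, write $z=z_\sigma$ and $\psi(x)=\log(1-z+ze^{-x})$. Define
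$$x^*=\theta\big(\lambda+g-r+w^*(\gamma)-V_{w^*}(s')\big),\qquad\chi=\langle\mathbf e_\gamma-\mathbf e_{\sigma(s')},\,w_\sigma-w^*\rangle.$$
Then $|x^*|\le2g$ and $|\chi|\le2\kappa\le1/16$. If $z>0$, then (1) and linearity on $\sigma$ give $x\le x^*+\theta(\chi-g)$.

The function $\psi$ is convex and nonincreasing. Its derivative at $x^*$ is $-z\varrho$, where $\varrho$ lies between $1$ and $e^{-x^*}$. Hence $\varrho\ge1/2$ and $|\varrho-1|\le4g$, which give $\varrho(\chi-g)\le\chi-g/4$. It follows that
$$\psi(x)\ge\psi(x^*)-\theta z(\chi-g/4).\tag{6}$$
This also holds when $z=0$. We bound the sums of the two terms on the right.

*The stochastic term.* For $|a|\le1$ we have $e^{-a}\ge1-a+a^2/3$. With $z\le1/4$, this gives
$$(1-z+ze^{-a})(1+za)\ge1+za^2\Big(\frac{1+za}3-z\Big)\ge1.$$
Thus $e^{-\psi(x^*)}\le1+zx^*$. Reveal the transitions one at a time, in the order in which they are processed. The number $z$ is determined before $s'$ is revealed, and $\mathbb E[x^*\mid\text{past}]\le0$ because $w^*$ is a certificate. So $\exp(-\sum\psi(x^*))$ is a nonnegative supermartingale starting at one. By Ville's inequality, it ever exceeds $1/\delta$ with probability at most $\delta$.

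*The gradient term.* Let $Z_i$ be the sum of the values of $z$ in period $i$, and let $G_i$ be the final value of $G_\sigma$ in that period. By (5), $\|G_i\|_2^2\le2Z_i^2\le NZ_i/2$. Projection onto $\sigma$ does not increase the distance to $w^*$. Expanding the squared distance and telescoping gives
$$\sum z\chi=\sum_{i\le t}\langle G_i,w_{\sigma,i}-w^*\rangle\le\frac{\Gamma\kappa^2}{2\beta}+\frac\beta2\sum_{i\le t}\|G_i\|_2^2\le\frac{\Gamma\kappa^2}{2\beta}+\frac g4\sum z.$$
Finally, $\theta\Gamma\kappa^2/(2\beta)=\Gamma^2N\kappa^2/(2B)\le1$. Summing (6) proves the lemma. ∎

**Lemma 11 (Deficit bound).** Suppose $\lambda+g\le\lambda_\phi$, and let $\delta\in(0,1]$. From any initial states, with probability at least $1-\delta$,
$$D_t\le7gNt+\frac{50B\Gamma\log(|\Sigma|/\delta)}g\quad\text{for all }t.$$

*Proof.* For each transition, put $\xi=e^{\theta v(\gamma)}(1-e^{-x})$. Let $K$ be the number of epochs closed in the first $t$ periods. We bound $\sum\xi$ from both sides.

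*Upper bound.* By the definitions of $z_\sigma$ and $\mu$, a transition changes $\sum_\sigma q_\sigma m_\sigma$ by exactly $-\xi/(16\Gamma)$. At any point of an epoch, therefore,
$$\sum_\sigma q_\sigma\sqrt{m_\sigma}=1-\frac1{32\Gamma}\sum_{\text{epoch}}\xi-\frac12\sum_\sigma q_\sigma(\sqrt{m_\sigma}-1)^2.\tag{7}$$
When the epoch closes, some cell has $\mu(\gamma)\le1/2$. The numbers $\Gamma q_\sigma y_\sigma(\gamma)$ sum to one, and $m\mapsto(\sqrt m-1)^2$ is convex. Since $y_\sigma(\gamma)\le1$, Jensen's inequality gives
$$\sum_\sigma q_\sigma(\sqrt{m_\sigma}-1)^2\ge\frac{(\sqrt{\mu(\gamma)}-1)^2}\Gamma\ge\frac1{12\Gamma}.$$

Let $F=\sum_\sigma f_\sigma\sqrt{m_\sigma}$ at the end of period $t$. Then $F/|\Sigma|$ is the product of (7) over all epochs, including the current one. The piece in Lemma 10 contributes exactly $\sqrt{W_t}$ to $F$. Using $\log a\le a-1$, on the event of that lemma we get
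$$\sum\xi+\frac43K\le32\Gamma\log\frac{|\Sigma|}F\le32\Gamma\log|\Sigma|+16\Gamma\big(\log(1/\delta)+1\big).\tag{8}$$

*Lower bound.* Actions are greedy, so $v(\gamma)=V_v(s)$ and
$$\xi=\big[e^{\theta V_v(s)}-e^{\theta V_v(s')}\big]+e^{\theta V_v(s')}\big(1-e^{-\theta(\lambda-r)}\big).\tag{9}$$
Here $e^{\theta V_v}\in[1,1+2g]$, $|\lambda-r|\le2$ and $\theta\le g/4$. Since $1-e^{-a}\ge a-a^2$ for $|a|\le1$, the last term in (9) is at least $\theta(\lambda-r-6g)$.

The bracket in (9) telescopes along each agent's path, except for changes in $v$. Step 5 moves each representative by at most $\beta\sqrt2N/4$ in Euclidean norm, hence by at most $\beta N/2=g/(2\Gamma)$ in span. By Lemma 9, $v$ moves by at most $g/2$ between periods of one epoch. This costs at most $\theta g$ per agent and period. Each epoch closure costs at most $2g$ per agent, as do the two endpoint terms together. Since $2gN\le1/2$,
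$$\sum\xi\ge\theta(D_t-7gNt)-\frac{K+1}2.$$
With (8), this gives $\theta(D_t-7gNt)\le50\Gamma\log(|\Sigma|/\delta)$. Substitute $\theta=g/B$. ∎

## D Proofs for the Lower Bound

**Common structure.** Let
$$I=\lfloor\Gamma/2\rfloor,\qquad\Delta=\frac1{64}\sqrt{\tau IL/n}.$$
Then $I\ge\max\{8,2L,\Gamma/4\}$. Split $[T]$ into $L$ consecutive nonempty phases, each of length at most $2T/L$. Let $j(t)$ be the phase of $t$.

The hidden parameters are distinct arms $i_1,\dots,i_L\in[I]$ and keys $k_1,\dots,k_T\in[A']$. The arm sequence and the keys are drawn uniformly and independently. Put $U_j=[I]\setminus\{i_1,\dots,i_{j-1}\}$.

A state $(t,\omega,U)$ consists of a clock $t\in[T]$, a mode $\omega\in\{0,1\}$ and a nonempty menu $U\subseteq[I]$. The clock advances cyclically, and all agents start at $(1,0,[I])$. An action is a pair $(i,k)\in[I]\times[A']$. An arm outside $U$ is treated as $\min U$, and $i$ below denotes the arm after this replacement. The cell is $(i,\omega)$. Thus $\mathcal S$, $\mathcal A$ and $\phi$ do not depend on the hidden parameters, and at most $\Gamma$ cells are used.

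In phase $j$, arm $i_l$ has *drift* $d=d_{j,l}$, and all other arms have drift zero. The next mode satisfies
$$\mathbb P(\omega'=1)=\omega+\frac2\tau\Big(\frac14-\frac\omega2+d\Big).\tag{10}$$
The reward is $\omega/2+c_t+\mathrm{bonus}$. The two families differ as follows.

| | Family A | Family B |
|---|---|---|
| Drift $d_{j,l}$ | $\Delta(j-l+1)^+$ | $\Delta2^{j-l}$ |
| Next menu | $U_{j(t+1)}$ | $U_{j(t)}$ with probability $2^{j(t)-L}$, otherwise $\{i\}$ |
| $c_t$ | $\frac18+\Delta\big(j(t+1)-j(t)\big)$ | $\frac18$ |
| Bonus of $\epsilon$ paid when | $(i,k)=(i_{j(t)},k_t)$ | $k=k_t$ |

In Family B, the next menu is drawn independently of the next mode, and we call its first alternative a *release*. We use Family A for part (a), Family B for part (b), and Family A with zero bonus for part (c).

Conditions (a) and (c) each give $\Delta L\le1/8$, and (a) also gives $\Delta L\le\epsilon$. Condition (b) gives $\Delta2^L\le1/8$ and $4L2^L\le T$. In every case, drifts lie in $[0,1/8]$ and rewards lie in $[0,1]$. The mode flips with probability between $1/(4\tau)$ and $3/(4\tau)$.

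### D.1 Proof of the Main Result: Theorem 6

By Lemma 12, the instances belong to the required classes and $\lambda_*=3/8+\Delta+\epsilon$. For part (c), read $\epsilon=0$ throughout. It suffices to bound the regret averaged over the hidden parameters.

Couple the interaction with one in which the bonus is never paid. In the latter, actions are independent of the keys, so some agent guesses a current key with probability at most $n/A'$. The two interactions agree otherwise, so their expected total rewards differ by at most $n^2/A'$. This error is uniform over algorithms, and the supremum over action sets allows $A'\to\infty$. We may therefore analyze the interaction without bonuses, while keeping the benchmark $\lambda_*$.

Equation (10) says that
$$\frac\omega2+\frac\tau2\,\mathbb E[\omega'-\omega]=\frac14+d.\tag{11}$$
The initial mode is zero, and $\sum_tc_t=T/8$. Summing (11) over all transitions gives
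$$n\lambda_*-\mathbb E\sum r\ge\epsilon n+\mathbb E\sum(\Delta-d).\tag{12}$$

Let $n_j$ be the total number of plays in phase $j$, and let $Y_j$ be the number of those that use $i_j$. Lemma 13 gives $\mathbb EY_j\le n_j/2$.

In Family A, every arm of $U_j$ other than $i_j$ has drift zero in phase $j$. The expected sum in (12) is therefore at least $\Delta n/2$.

In Family B, every arm of $U_j$ other than $i_j$ has drift at most $\Delta/2$. An agent can play arms outside $U_j$ during phase $j$ only until its first release in that phase. This takes at most $2^{L-j}$ plays in expectation, and each has drift at most $\Delta2^{j-1}$. Hence
$$\mathbb E\sum(\Delta-d)\ge\frac\Delta2\sum_j(n_j-\mathbb EY_j)-NL\Delta2^{L-1}\ge\frac{\Delta n}8,$$
where we used $4L2^L\le T$.

In both families, the excess regret is at least $\Delta n/8\ge2^{-10}\sqrt{\tau\Gamma Ln}$. ∎

### D.2 Lemmas for the Hard Instances

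**Lemma 12.** Every instance above is weakly communicating and satisfies Assumption 1 with $\lambda_*=3/8+\Delta+\epsilon$. In parts (a) and (b), $\phi$ has error at most $\epsilon$ at $\eta=1$. In part (c), it is lossless.

*Proof.* Let $s_0=(1,0,U_1)$ in Family A and $s_0=(1,0,U_L)$ in Family B. From every state, every policy reaches $s_0$ with positive probability within $T$ periods. The states reachable from $s_0$ therefore form a closed communicating set, and all others are transient under every policy.

*Family A.* With $j=j(t)$, define
$$Q_*=\frac\tau2\omega-\Delta j+d+\mathrm{bonus}.$$
Every successor state has menu $U_{j'}$, where $j'=j(t+1)$. Its best action is $(i_{j'},k_{t+1})$, with value $\frac\tau2\omega'-\Delta j'+\Delta+\epsilon$. Using (11),
$$r+PV_*=\frac\tau2\omega+\frac14+d+\frac18-\Delta j+\mathrm{bonus}+\Delta+\epsilon=\lambda_*+Q_*.$$

On the cell $(i_l,\omega)$,
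$$Q_*-\frac\tau2\omega=-\Delta\min\{j,l-1\}+\mathrm{bonus},$$
and a bonus is possible only when $j=l$. If $\Delta L\le\epsilon$, these values lie in $[-\Delta(l-1),-\Delta(l-1)+\epsilon]$. For every other arm they lie in $[-\Delta L,0]$. This proves the error bound in part (a).

For part (c), let $w$ be the cellwise minimum of $Q_*$. Then $w\circ\phi\le Q_*$. Since $w(i_l,\omega)=\frac\tau2\omega-\Delta(l-1)$, we also have $V_w=V_*$ at every successor state. A shift of $w$ is thus a certificate of level $\lambda_*$.

*Family B.* Let $\nu(i_l)=\Delta2^{L-l}$, and let $\nu(i)=0$ for the other arms. Define
$$Q_*=\frac\tau2\omega+\nu(i)+\mathrm{bonus}.$$
With $\rho=2^{j-L}$, we have $d=\rho\nu(i)$ and $\rho\max_{U_j}\nu=\Delta$. Therefore
$$r+PV_*=\frac\tau2\omega+\frac38+\rho\nu(i)+\mathrm{bonus}+(1-\rho)\nu(i)+\Delta+\epsilon=\lambda_*+Q_*.$$
Within a cell, only the bonus varies, so the error is at most $\epsilon$.

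In both families, $\operatorname{sp}(V_*)\le\operatorname{sp}(Q_*)\le\tau/2+1/4\le\tau$. ∎

**Lemma 13.** In the interaction without bonuses, every algorithm has $\mathbb EY_j\le n_j/2$ for each phase $j$, in both families.

*Proof.* Condition on $i_1,\dots,i_{j-1}$, and write $\mathbf i=(i_j,\dots,i_L)$. Let $\mathbb P_{\mathbf i}$ be the law of the history through the actions of the last period of phase $j$. Let $\mathbb P_0$ be the corresponding law when all arms of $U_j$ have drift zero. Up to this time, the menu rules involve only $U_1,\dots,U_j$, and rewards are functions of the clock and mode. So $\mathbb P_0$ does not depend on $\mathbf i$, and the two interactions differ only in their mode transitions.

For Bernoulli laws, $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. Flip probabilities lie in $[1/(4\tau),3/(4\tau)]$, so changing a drift from zero to $d$ costs at most $64d^2/\tau$ in relative entropy.

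For each $l\ge j$, a fixed arm of $U_j$ equals $i_l$ with probability $1/|U_j|\le2/I$. Each phase has at most $2n/L$ plays. The chain rule for relative entropy gives
$$\mathbb E_{\mathbf i}\,\mathrm{KL}(\mathbb P_0\|\mathbb P_{\mathbf i})\le\frac{64}\tau\cdot\frac{2n}L\cdot\frac2I\sum_{j'\le j}\sum_{l\ge j}d_{j',l}^2.$$
The double sum equals $\Delta^2$ in Family A. In Family B it is at most $(4/3)^2\Delta^2\le2\Delta^2$. The average relative entropy is thus at most $512n\Delta^2/(\tau IL)=1/8$.

Under $\mathbb P_0$, the expected fraction of phase-$j$ plays that use $i_j$, averaged over $\mathbf i$, is at most $2/I\le1/4$. Since $Y_j/n_j\in[0,1]$, Pinsker's and Jensen's inequalities give
$$\frac{\mathbb EY_j}{n_j}\le\frac14+\sqrt{\frac12\cdot\frac18}=\frac12.\qquad∎$$
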